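# Critical moment under correlation: a sharp estimation limit for linear processes with exponential-power innovations

Claude

*Autonomous unpublished manuscript*

## Abstract

The sample moment of a log-exponential-power law variable $X=e^Y$ fails above a critical order $q_c(n)$, and correlation is usually accounted for by a reduced effective sample size. This contribution determines how far $q_c(n)$ can be exceeded, by any estimator, when $Y$ is a stationary linear process with unknown filter and unknown innovation law. The tail energy of the filter is assumed to decay polynomially, and the spectral density $f$ to have an integrable negative power. The innovations have exponential-power tails of index $\rho>1$, subject to a balance condition. A single estimator is shown to be consistent below an explicit order $q_*(n)$. Conversely, if the innovations have finite Fisher information, every estimator is inconsistent above $q_*(n)$ for some fixed innovation density within a factor two of the nominal one. Under a summability condition on the filter, $q_*(n)\sim q_c(n^\gamma)$, where $\gamma\ge1$ grows linearly with the correlation length for a first-order autoregression. Around a log-normal series, the phase of the filter cannot be identified, and the exponent becomes $\langle f\rangle/\langle\sqrt f\rangle^2$. All results are asymptotic.

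## 1. Introduction

**Motivation.** Given a record $X_1,\dots,X_n$ of a positive stationary time series, up to which order can $\mathbb E X^q$ be estimated? Angeletti, Bertin and Abry [1] studied this question for the sample moment
$$S(n,q)=\frac1n\sum_{t=1}^nX_t^q,$$
when $Y=\ln X$ has a tail $e^{-h_Y(y)}$ with $h_Y$ regularly varying of index $\rho>1$. To leading order, their critical moment is
$$q_c(n)=\frac{\rho\ln n}{y^\dagger(n)},\qquad h_Y(y^\dagger(n))=\ln n. \tag{1}$$
For a correlation length $\tau$, they proposed replacing $n$ by $n/(1+\mathrm{const}\cdot\tau)$.

The behaviour of $S(n,q)$ for independent data is now well understood. Its limit laws are given in [2], and their statistical consequences in [3]. Chatterjee and Diaconis [4] showed that, under a concentration condition, the required sample size is the exponential of a relative entropy. These results concern one estimator, and leave open how much information a correlated record contains.

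It is also known that the structure of a time series can be exploited. For invertible linear processes with a parametric filter, Schick and Wefelmeyer [5] lowered the asymptotic variance for a fixed expectation by recombining residuals. Product-form estimators [6] can reduce the variance exponentially when independent factors are sampled separately. Residual-based and direct analyses of heavy tails are compared in [7]. If the innovations were observed, the product idea combined with [2] would already take moment estimation beyond $q_c(n)$. The limit for a single record, with neither the filter nor the innovation law known, does not seem to have been determined.

**Goals, Contributions and Outline.** The present contribution finds this limit, with its leading constant, for the linear processes defined in Section 2.

Section 3 introduces a critical order $q_*(n)$ and shows that, under a summability condition, it corresponds to an effective sample size $n^\gamma$. When the innovations have finite Fisher information, it proves that no estimator is consistent beyond $q_*(n)$ throughout a small neighbourhood of the model, even if the filter is known.

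Section 4 constructs an estimator that reaches $q_*(n)$ without this knowledge. Its guarantee is uniform over a class that allows non-causal filters, spectral zeros, long memory, and innovations arbitrarily close to Gaussian, for which blind deconvolution breaks down. The order $q_*(n)$ is itself estimated when the innovations are not Gaussian.

Section 5 treats log-normal series, where a different exponent appears. Proofs are postponed to the appendices.

## 2. Class of time series

**Linear processes.** A *model* $P=(\mu,a,\xi)$ specifies
$$X_t=e^{Y_t},\qquad Y_t=\mu+\sum_{j\in\mathbb Z}a_j\xi_{t-j},$$
where the $\xi_t$ are i.i.d. with mean $0$ and variance $1$. Let $\mathcal Fa(\vartheta)=\sum_ja_je^{ij\vartheta}$ and $f=|\mathcal Fa|^2$, and let $\langle\cdot\rangle$ denote the average over $\vartheta\in[-\pi,\pi]$. For $A\ge2$, the class $\mathcal M(A)$ is defined by
$$|\mu|\le A,\qquad \mathbb Ee^{|\xi|/A}\le2,\qquad \sum_{|j|\ge k}a_j^2\le A(1+k)^{-1/A}\ \ (k\ge0),\qquad \langle f^{-1/A}\rangle\le A. \tag{2}$$
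These classes increase with $A$. With $\Lambda(s)=\ln\mathbb Ee^{s\xi}$, the quantity to be estimated is
$$K(q)=\ln\mathbb EX^q=\mu q+\sum_j\Lambda(qa_j). \tag{3}$$
Consistency means that the error on $K(q)$ tends to $0$, that is, that the *relative* error on $\mathbb EX^q$ vanishes.

**Exponential-power tails.** Let $\rho>1$ and $r=\rho/(\rho-1)$. A model in some $\mathcal M(A)$ is called *regular* if:

- $h(x)=-\ln\mathrm{Prob}(\xi>x)$ is regularly varying of index $\rho$;
- $\Lambda(-s)/\Lambda(s)\to\lambda^r$ as $s\to+\infty$, for some $\lambda\in[0,\infty)$;
- $a_*=\max_ja_j$ exists, is positive, and satisfies $a_*\ge-\lambda a_j$ for all $j$.

When $\lambda>0$, the last condition can be ensured by changing the signs of $a$ and $\xi$ together.

**Examples.** Once standardized, the densities proportional to $e^{-|x|^\rho}$ give $\lambda=1$, and Weibull laws give $\lambda=0$. Nonzero stationary ARMA filters, moving sums and stationary fractional filters satisfy (2). Spectral densities that vanish on an interval are excluded.

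## 3. Critical order: from a sum of entropies to their maximum

### 3.1. Dominant contribution and finite size effect

Let
$$D(s)=s\Lambda'(s)-\Lambda(s)$$
be the relative entropy of the tilted law $e^{sx-\Lambda(s)}\mathrm{Prob}(\xi\in dx)$, with $D=+\infty$ outside the interior of the domain of $\Lambda$. It is nondecreasing in $|s|$ on each half-line.

Heuristically, $S(n,q)$ needs one instant at which all neighbouring innovations are simultaneously large. This requires $\ln n>\sum_jD(qa_j)$. Each separate term of (3), however, needs only one large innovation. This suggests the definition
$$q_*(n)=\sup\Big\{q\ge0:\ \max_jD(qa_j)\le\ln n\Big\}. \tag{4}$$

### 3.2. Critical moment

Let $x^\dagger(n)=\inf\{x:h(x)\ge\ln n\}$.

**Proposition 1.** *Let $P$ be regular.*

*(a) $q_*(n)\sim\rho\ln n/(a_*x^\dagger(n))$.*

*(b) If $\sum_j|a_j|^{r'}<\infty$ for some $r'<r$, then $h_Y$ is regularly varying of index $\rho$, and*
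$$q_*(n)\sim\gamma^{1/r}q_c(n)\sim q_c(n^\gamma),\qquad \gamma=\sum_j\left(\frac{\max(a_j,-\lambda a_j)}{a_*}\right)^r. \tag{5}$$

*(c) Whenever $h_Y$ is regularly varying of index larger than $1$, $S(n,q)/\mathbb EX^q\to0$ in probability at $q=c\,q_c(n)$, for every $c>1$.*

The proof is in Appendix A. The occurrence of the $\ell^r$ norm in the tail of a moving average is classical [8]. The summability condition follows from (2) when $\rho\le2$, by Hölder's inequality on dyadic blocks.

For a moving sum of $m$ terms, $\gamma=m$. For the autoregression $a_j=e^{-j/\tau}$, $j\ge0$, whose correlation function is $e^{-|t|/\tau}$,
$$\gamma=\frac1{1-e^{-r/\tau}}\sim\frac\tau r\qquad(\tau\to\infty). \tag{6}$$

Without summability, the gain can be unbounded. Take innovations with density proportional to $e^{-|x|^\rho}$, $\rho>2$, and the fractional filter $(1-e^{i\vartheta})^{-\nu}$, with $1/\rho<\nu<1/2$. Appendix A shows that
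$$q_*(n)/q_c(n)\asymp(\ln n)^{\nu-1/\rho}. \tag{7}$$

### 3.3. Lower bound

Suppose that $\xi$ has a density $g$. Let $\mathcal V(P)$ be the set of processes
$$\mu+\sum_ja_j(\zeta_{t-j}-\mathbb E\zeta),$$
where the $\zeta_t$ are i.i.d. with a density between $g/2$ and $2g$. Each is regarded as a model after rescaling its innovations to unit variance. If $P$ is regular, all members of $\mathcal V(P)$ are regular and have asymptotically the same $q_*(n)$ (Appendix A).

**Proposition 2.** *Let $P$ be regular, with $g$ absolutely continuous and $\int g'^2/g<\infty$. Let $q_n\sim c\,q_*(n)$ with $c>1$. For every sequence of estimators $\check K_n$, possibly built with knowledge of $P$, there is one fixed $\tilde P\in\mathcal V(P)$ such that*
$$\limsup_{n\to\infty}\ \tilde P\Big(|\check K_n-\tilde K(q_n)|>\tfrac14\Big)\ge\tfrac12 .$$

The density is doubled on a set of probability much smaller than $1/n$. The difficulty is that a record depends on infinitely many innovations, of which infinitely many are affected. Appendix C shows that their effect can be absorbed by a small shift of the unaffected ones.

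Some smoothness is necessary. Take $\mu=0$, integer-valued innovations and $a_j=2^{-j^2}$, $j\ge0$. Almost surely, $2^{j^2}Y_0=\xi_{-j}+o(1)$ modulo $2^{2j-1}$, and $|\xi_{-j}|\le j$ eventually. One exact observation then reveals the whole innovation law.

## 4. Estimation

### 4.1. Estimation of the moments

#### 4.1.1. Definition

Set
$$N=\ln n,\quad \eta=N^{-1/3},\quad p=1+\eta,\quad \epsilon=n^{\eta-1},\quad \kappa=e^{-N^{1/4}},\quad L=\lceil e^{N^{1/3}}\rceil .$$
An order $q\in[0,N]$ is *admissible* for a model if
$$\max_jD(pqa_j)\le(1-5\eta)N. \tag{8}$$

Tails are compared in relative terms down to probability $\epsilon$. Let $d(U,V)$ be the infimum of the $\delta\ge0$ such that, for both signs and all real $x$,
$$\epsilon+\mathrm{Prob}(\pm U>x+\delta)\le e^\delta\big(\epsilon+\mathrm{Prob}(\pm V>x)\big), \tag{9}$$
and the same holds with $U$ and $V$ exchanged. This is a pseudometric on laws.

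Let $\mathcal B$ be the finite set of filters supported in $[-L,L]$ with coefficients in $n^{-1}\mathbb Z\cap[-L,L]$. Let $\bar Y_t=\lfloor nY_t\rfloor/n$, and let $U_b$ follow the empirical law of $(b*\bar Y)_t$, $L<t\le n-L$. A model $\tilde P\in\mathcal M(\ln N)$ is *compatible* with the record if
$$d\big(U_b,(b*\tilde Y)_0\big)\le3\kappa\qquad\text{for all }b\in\mathcal B .$$

The estimate $\hat K(q)$ is the value $\tilde K(q)$ of any compatible model for which $q$ is admissible, and $0$ if there is none. This is a minimum distance rule in the sense of [9]. It depends only on the countably valued statistic $\bar Y$, so no measurability issue arises.

#### 4.1.2. Performance: theoretical analysis

**Proposition 3.** *For every $k$, the following holds for $n$ large enough, depending only on $k$. For every $P\in\mathcal M(\ln\ln n)$, with probability at least $1-1/n$,*
$$|\hat K(q)-K(q)|\le(\ln n)^{-k}\qquad\text{for all orders $q$ admissible for $P$.}$$
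*In particular, let $P$ be regular with an innovation density, and let $q_n\sim c\,q_*(n)$ with $0<c<1$. Then $\hat K(q_n)$ is consistent, uniformly over $\mathcal V(P)$.*

Together with Proposition 2, this identifies $q_*(n)$ as the exact limit.

The proof, in Appendix B, rests on an alternative. Either two compatible models have nearly the same filter, up to shift and sign, or both innovation laws are Gaussian to high accuracy over their whole usable range. In the second case, the filter matters only through the variance. This is a quantitative form, with relative error in the tails, of Pólya's characterization of the normal law [10], which also underlies minimum entropy deconvolution [11].

### 4.2. Estimation of $q_*$

For $\theta\in\{1/4,1/2\}$, let $\hat q_\theta$ be the supremum of the $q\in[0,N]$ for which some compatible model satisfies $\max_j\tilde D(pq\tilde a_j)\le\theta N$. Set $\hat q_*=\hat q_{1/2}^{\,2}/\hat q_{1/4}$, with the value $0$ when this is undefined.

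**Proposition 4.** *If $P$ is regular and $\xi$ is not Gaussian, then $\hat q_*/q_*(n)\to1$ in probability.*

The proof is in Appendix B.4.

## 5. Log-normal time series

If $Y$ is Gaussian, every real filter with $|\mathcal Fa|^2=f$ represents it, and (4) depends on the representation. Exact Gaussianity would make the problem parametric. The relevant question is how far one can go when the innovations are only known to be within a factor two of Gaussian, and the phase of the filter is unknown. Define
$$q_G(n)=\frac{\sqrt{2\ln n}}{\langle\sqrt f\rangle},\qquad \gamma_G=\frac{\langle f\rangle}{\langle\sqrt f\rangle^2}.$$

**Proposition 5.** *Let $Y$ be Gaussian, with a Gaussian representation in $\mathcal M(A)$. Let $\mathcal W$ be the union of the sets $\mathcal V(P)$ over its Gaussian representations $P\in\mathcal M(4A)$. Then $q_G(n)\sim q_c(n^{\gamma_G})$. At $q_n=c\,q_G(n)$:*

*(a) if $0<c<1$, $\hat K(q_n)$ is consistent uniformly over $\mathcal W$;*

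*(b) if $c>1$, every estimator fails, in the sense of Proposition 2, for some fixed member of $\mathcal W$.*

The least favourable representation is the zero-phase one, $\mathcal Fa=\sqrt f$ (Appendix D). By the Cauchy–Schwarz inequality, $\gamma_G>1$ unless $Y$ is white.

When $Y$ has correlation function $\phi^{|t|}$, with $\phi=e^{-1/\tau}$, one has $\langle|1-\phi e^{i\vartheta}|^{-1}\rangle=2\mathbf K(\phi)/\pi$, where $\mathbf K$ is the complete elliptic integral of the first kind with modulus $\phi$. Hence
$$\gamma_G=\frac{\pi^2}{4(1-\phi^2)\mathbf K(\phi)^2}\sim\frac{\pi^2\tau}{2\ln^2\tau}\qquad(\tau\to\infty).$$
Compared with (6), ignorance of the phase costs a factor of order $\ln^2\tau$ in the exponent. The correlation lengths used in [1] give the following values.

| $\tau$ | $\gamma$ (causal autoregression) | $\gamma_G$ (unknown phase) | $\lim q_G/q_c$ |
|---|---|---|---|
| 10 | 5.5 | 2.6 | 1.6 |
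| 50 | 25.5 | 6.9 | 2.6 |
| 100 | 50.5 | 11.0 | 3.3 |

## 6. Conclusions

For regular linear processes with finite innovation Fisher information, the highest estimable order is set by the largest entropy $D(qa_j)$, whereas the sample moment is limited by their sum. Under the summability condition, a record of length $n$ reaches the same order as the sample moment of $n^\gamma$ independent observations. This does not contradict the reduced sample size of [1], which describes $S(n,q)$.

The gain relies on linearity. Nonlinear transforms of Gaussian processes, used in [1] to synthesize marginals other than the log-normal, are not covered. The estimator $\hat K$ establishes what is asymptotically attainable and is not a practical algorithm. An efficient version, and the case of spectral densities vanishing on an interval, remain open.

## Appendix A. Growth of the critical orders

Kasahara's theorem [12, Theorem 4.12.7] is used in the following form. For a real variable $U$, the function $h_U=-\ln\mathrm{Prob}(U>\cdot)$ is regularly varying of index $\rho>1$ if and only if its cumulant generating function $\Lambda_U$ is finite on $[0,\infty)$ and regularly varying of index $r$. In that case,
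$$\Lambda_U(\rho h_U(x)/x)\sim(\rho-1)h_U(x).$$
By convexity, $s\Lambda_U'(s)\sim r\Lambda_U(s)$, so
$$D_U(s)\sim\frac{\Lambda_U(s)}{\rho-1},\qquad D_U\big(\rho h_U(x)/x\big)\sim h_U(x). \tag{A.1}$$
Moreover,
$$\text{if } s\sim\rho h_U(x)/x,\text{ then } U/x\to1\text{ in probability under the law tilted by } s. \tag{A.2}$$
Indeed, $sx\sim r\Lambda_U(s)$. Chernoff's inequality therefore bounds the tilted probability of $\{U>(1+\delta)x\}$ by
$$\exp\big\{\Lambda_U(s)\,[(1+t)^r-1-rt(1+\delta)+o(1)]\big\},$$
which tends to $0$ for small $t>0$. The lower deviation is handled with $t<0$.

For any law, tangent inequalities at $s$ and at $(1+t)s$ give, for $t>0$,
$$tD(s)\le\Lambda((1+t)s)-(1+t)\Lambda(s)\le tD((1+t)s). \tag{A.3}$$

**Proof of Proposition 1.** One has $D(-s)/D(s)\to\lambda^r$. For $\lambda>0$ this follows from (A.1). For $\lambda=0$ it follows from $D(-s)\le\Lambda(-2s)$. By monotonicity,
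$$\max_jD(qa_j)\sim D(qa_*), \tag{A.4}$$
and (A.1) gives (a).

For (b), let $r''=\min(2,r')$. For $q\ge1$ and $|x|\le1$,
$$\Lambda(qx)\le C|x|^{r''}\Lambda(q).$$
This follows from $\Lambda(s)\le Cs^2$ when $|qx|\le1$, and from Potter's bounds otherwise. Dominated convergence in (3) yields $K(q)\sim\gamma\Lambda(qa_*)$. Thus $h_Y$ is regularly varying of index $\rho$, and (A.1) gives $D_Y(q_*(n))\sim\gamma\ln n$ and $D_Y(q_c(n))\sim\ln n$. This is (5).

For (c), a union bound shows that $\max_{t\le n}Y_t\le(1+\delta)y^\dagger(n)$ with probability tending to one. For small $\delta$, (A.2) gives
$$\mathbb E\big[X^q;\,Y\le(1+\delta)y^\dagger(n)\big]=o(\mathbb EX^q).$$
Markov's inequality concludes. ∎

**Proof of (7).** Here $a_j\sim j^{\nu-1}/\Gamma(\nu)$. The function $t\mapsto\Lambda(t^{\nu-1})$ is decreasing, and it is integrable on $(0,\infty)$ because $r(1-\nu)<1<2(1-\nu)$. Comparing (3) with Riemann sums gives $K(q)\sim Cq^{1/(1-\nu)}$. Hence $h_Y$ has index $1/\nu$ and $q_c\asymp N^{1-\nu}$, whereas $q_*\asymp N^{1-1/\rho}$. ∎

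**The neighbourhood $\mathcal V(P)$.** The variance of $\zeta$ lies in $[1/2,2]$, and $|\mathbb E\zeta|\le\sqrt2$. Hence $\mathcal V(P)\subset\mathcal M(A')$, with $A'$ depending only on $A$. The tail functions and cumulant generating functions of $\zeta$ and $\xi$ differ by at most $\ln2$, so regularity is preserved. Since entropy is unaffected by centring, (A.3) gives, for $\tilde P\in\mathcal V(P)$ and $0<t\le1$,
$$\tilde D(q\tilde a_j)\le D((1+t)qa_j)+3/t. \tag{A.5}$$
The same holds with the two models exchanged. By (A.4), all members have asymptotically the same $q_*(n)$. For $c<1$, an order $q_n\sim c\,q_*(n)$ is eventually admissible for all of them at once. The second assertion of Proposition 3 therefore follows from the first.

## Appendix B. Estimation: theoretical results

### B.1. Preliminaries

Here $A=\ln N$, $n$ is large, all models belong to $\mathcal M(A)$, and $C$ denotes absolute constants. A quantity is *negligible* if it is $O(N^{-k})$ for every $k$, uniformly over models and orders. The notation $U\approx V$ means that $d(U,V)$ is negligible.

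Let $R(s)=\Lambda(s)-s^2/2$. Taylor's formula and (2) give
$$|R(s)|\le CA^3|s|^3\qquad(|s|\le1/(2A)). \tag{B.1}$$
Chernoff's inequality at $s=1/(2A\|u\|_2)$ then gives
$$\mathrm{Prob}\Big(\Big|\sum_ju_j\xi_j\Big|>N^2\|u\|_2\Big)\le n^{-3}. \tag{B.2}$$

Call $s$ *safe* for $\xi$ if $|s|\le N^2$ and $D(ps)\le(1-5\eta)N$. The safe values form an interval containing $0$, and this interval contains every $qa_j$ when $q$ is admissible. For safe $s$,
$$\Lambda(ps)-p\Lambda(s)\le\eta(1-2\eta)N,\qquad |R'(s)|\le2N^2. \tag{B.3}$$
The first bound follows from (A.3). The second follows from
$$D(s)=\sup_t\{t\Lambda'(s)-\Lambda(t)\}\ge|\Lambda'(s)|/A-\ln2.$$

Two properties of $d$ are immediate from (9):

- **(d1)** $d(cU+W,cV+W)\le d(U,V)$ if $|c|\le1$ and $W$ is independent of $U$ and $V$.
- **(d2)** If $\mathrm{Prob}(|U-V|>\delta)\le n^{-3}$, then $d(U,V)\le\delta+n^{-2}$.

**Lemma 1.** *Suppose that $|s|\le N^2$, $d(U,V)\le N^{-3}$ and $\Lambda_U(ps)-p\Lambda_U(s)\le\eta(1-2\eta)N$. Then*
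$$\Lambda_U(s)\le\Lambda_V(s)+C\big(N^2d(U,V)+e^{-N^{1/3}}\big).$$

*Proof.* By symmetry, take $s>0$. Let $M=\mathbb Ee^{sU}$, define $x_0$ by $e^{sx_0}=M/\epsilon$, and let $\delta>d(U,V)$. By (9),
$$\mathbb E\min(e^{sU},M/\epsilon)=\int_{-\infty}^{x_0}se^{sx}\,\mathrm{Prob}(U>x)\,dx\le e^{\delta(1+s)}\mathbb Ee^{sV}+(e^\delta-1)M.$$
On the other hand,
$$\mathbb E(e^{sU}-M/\epsilon)_+\le(\epsilon/M)^\eta\,\mathbb Ee^{psU}\le Me^{-\eta^2N}=Me^{-N^{1/3}}.$$
The two left-hand sides add up to $M$. Let $\delta$ decrease to $d(U,V)$ and take logarithms. ∎

### B.2. Compatibility and approximate inversion

**Lemma 2.** *The true model is compatible with probability at least $1-1/n$.*

*Proof.* Let $Y^m$ be obtained by keeping only the coefficients with $|j|<m=\lceil L^{6A}\rceil$. The discarded part has $\ell^2$ norm at most $\sqrt A\,L^{-3}$, and $\|b\|_1\le3L^2$ on $\mathcal B$. By (B.2) and (d2),
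$$d\big((b*Y)_0,(b*Y^m)_0\big)\le\kappa.$$
Also, outside an event of probability $n^{-2}$, one has $|(b*\bar Y)_t-(b*Y^m)_t|\le\kappa$ for all $b\in\mathcal B$ and $L<t\le n-L$.

The sequence $(b*Y^m)_t$ splits into $w=2(m+L)$ i.i.d. subsequences, each of length at least $n/(2w)$. Consider a half-line of probability $F$, and its frequency $\hat F$ in one subsequence. Bernstein's inequality gives
$$\mathrm{Prob}\big(|\hat F-F|>\tfrac\kappa2(F+\epsilon)\big)\le2\exp\Big(-\frac{n\epsilon\kappa^2}{24w}\Big)\le2\exp\big(-e^{N^{2/3}/2}\big).$$
Take a union bound over the subsequences, the $e^{O(LN)}$ filters, and the open and closed half-lines ending at the quantiles of order $i/n^2$. The total probability is $o(1/n)$.

Every half-line is bracketed by these, the empty set and $\mathbb R$, up to probability $n^{-2}$. Consequently, $|\hat F-F|\le\frac23\kappa(F+\epsilon)$ for all half-lines and for the whole sequence. The empirical and true laws of $b*Y^m$ are thus within distance $\kappa$. The triangle inequality concludes. ∎

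**Lemma 3.** *For each model, there is $b\in\mathcal B$ such that $\|b*a-\delta_0\|_2$ is negligible, where $\delta_0$ is the unit impulse.*

*Proof.* Let $F_k$ be the Fejér kernel, with Fourier coefficients $(1-|j|/k)_+$. Using normalized $L^2$ norms, and splitting the sum at $|j|=\sqrt k$,
$$\frac1{2\pi}\int F_k(x)\,\|\mathcal Fa(\cdot+x)-\mathcal Fa\|_2^2\,dx=2\sum_ja_j^2\min(1,|j|/k)\le4Ak^{-1/(2A)}. \tag{B.4}$$
For $t>0$, put $\psi=\overline{\mathcal Fa}/(f+t^2)$ and $\mathcal Fb=F_L*\psi$. The filter $b$ is real, and both functions are bounded by $1/(2t)$. The map $z\mapsto\bar z/(|z|^2+t^2)$ is $t^{-2}$-Lipschitz. Jensen's inequality and (B.4) therefore give
$$\|\mathcal Fb-\psi\|_2\le2\sqrt A\,t^{-2}L^{-1/(4A)}.$$
Also,
$$\|1-\psi\,\mathcal Fa\|_2^2\le\langle(t^2/f)^{1/A}\rangle\le At^{2/A}.$$

Split $a$ at $|j|=k$. The central part has a transform bounded by $\sqrt{3kA}$, and the remainder has norm at most $\sqrt A\,k^{-1/(2A)}$. Hence
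$$\|b*a-\delta_0\|_2\le4At^{-2}k^{1/2}L^{-1/(4A)}+\sqrt A\,t^{-1}k^{-1/(2A)}+\sqrt A\,t^{1/A}.$$
With $k=L^{1/(4A)}$ and $t=L^{-1/(32A^2)}$, this is $O(AL^{-1/(32A^3)})$, which is negligible. Rounding $b$ to an element of $\mathcal B$ adds $O(L\sqrt A/n)$. ∎

### B.3. Consistency

By Lemma 2 and the triangle inequality, Proposition 3 reduces to the following deterministic statement.

**Lemma 4.** *Suppose that $d((b*Y)_0,(b*\tilde Y)_0)\le6\kappa$ for all $b\in\mathcal B$, and that $q$ is admissible for both models. Then $K(q)-\tilde K(q)$ is negligible.*

*Proof.* Fix $k\ge10$ and put $\omega=N^{-k}$.

*Means and variances.* Let $U=(b*Y)_0$, $V=(b*\tilde Y)_0$ and $\sigma^2=\max(1,\mathrm{Var}\,U,\mathrm{Var}\,V)$. By (B.1), for $|s|\le2\omega$,
$$\Lambda_{U/\sigma}(s)=\frac{s\,\mathbb EU}\sigma+\frac{s^2\,\mathrm{Var}\,U}{2\sigma^2}+O(A^3|s|^3),$$
and likewise for $V$. Apply Lemma 1 to $U/\sigma$ and $V/\sigma$, in both directions, at $s=\pm\omega$. Since $k$ is arbitrary, $(\mathbb EU-\mathbb EV)/\sigma$ and $(\mathrm{Var}\,U-\mathrm{Var}\,V)/\sigma^2$ are negligible. If one variance is at most $2A$, then $\sigma^2\le4A$, and the differences themselves are negligible.

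Taking $b=\delta_0$ shows that $\mu-\tilde\mu$ and $\|a\|_2^2-\|\tilde a\|_2^2$ are negligible. By (3), it remains to compare
$$T=\sum_jR(qa_j)\qquad\text{and}\qquad\tilde T=\sum_j\tilde R(q\tilde a_j).$$
For either model, (B.1) gives
$$\sum_{|a_j|\le x}|R(qa_j)|\le N^4x\qquad(x\le N^{-2}). \tag{B.5}$$

*Relating the innovations.* Take $b$ from Lemma 3 for the filter $a$. By the previous step, $\|b*\tilde a\|_2-1$ is negligible. Set $u=b*\tilde a/\|b*\tilde a\|_2$. Using (B.2), (d1), (d2) and the identity $a*(b*\tilde a)=\tilde a*(b*a)$, one obtains
$$\xi\approx\sum_ju_j\tilde\xi_j,\qquad \|a*u-\tilde a\|_\infty\text{ is negligible}. \tag{B.6}$$
Exchanging the models gives a unit vector $v$ with the corresponding properties, in particular $\tilde\xi\approx\sum_jv_j\xi_j$.

*Case 1: $\max(\|u\|_\infty,\|v\|_\infty)\ge1-\omega^6$.* By symmetry, suppose that this holds for $u$. Shifting $\tilde a$, or changing the signs of $\tilde a$ and $\tilde\xi$ together, affects neither $\tilde K$ nor admissibility. One may therefore assume $u_0\ge1-\omega^6$, so that $\|u-\delta_0\|_2\le\sqrt2\,\omega^3$. Then (B.6), (B.2) and (d2) give
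$$d(\xi,\tilde\xi)\le2N^2\omega^3,\qquad\|a-\tilde a\|_\infty\le N\omega^3.$$

By (B.5), the indices with $|a_j|\le\omega$ contribute at most $3N^4\omega$ to $|T-\tilde T|$. There are at most $A\omega^{-2}$ other indices. For each of them, $qa_j$ and $q\tilde a_j$ have the same sign, so the one closer to $0$ is safe for both laws. Lemma 1 at that point, together with the derivative bound in (B.3), yields
$$|R(qa_j)-\tilde R(q\tilde a_j)|\le CN^4\omega^3.$$
Hence $|T-\tilde T|=O(N^5\omega)$.

*Case 2: $\|u\|_\infty,\|v\|_\infty<1-\omega^6$.* Consider sums $\sum_iw_i\zeta_i$ of independent variables, each distributed as $\xi$ or $\tilde\xi$, with $\sum_iw_i^2=1$. Start from the one-term sum $\xi$. Whenever some $|w_i|>\omega$, replace $\zeta_i$ by an independent copy of $\sum_ju_j\tilde\xi_j$ or $\sum_jv_j\xi_j$, according to its type.

Each replacement preserves $\sum_iw_i^2$ and, by (d1), moves the law by a negligible distance. It lowers $\sum_i|w_i|^3$ by at least $\omega^9$, because $\sum_j|u_j|^3\le\|u\|_\infty$, and likewise for $v$. The procedure thus stops after at most $\omega^{-9}$ steps, at a sum $G\approx\xi$ whose weights are all at most $\omega$ in modulus. By (B.1),
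$$|\Lambda_G(s)-s^2/2|\le N^2\omega\qquad(|s|\le2\sqrt N).$$

Let $s_0^2=2(1-4\eta)N$. For $|s|\le s_0$,
$$\Lambda_G(ps)-p\Lambda_G(s)\le\eta ps_0^2/2+1\le\eta(1-2\eta)N.$$
Lemma 1 then applies in both directions, and gives
$$|R(s)|\le2N^2\omega \tag{B.7}$$
for all safe $s\in[-s_0,s_0]$. If $s_0$ were safe, convexity would imply
$$D(s_0)\ge s_0\big(\Lambda(s_0)-\Lambda(s_0-1)\big)-\Lambda(s_0)=(1-4\eta)N-O(\sqrt N)>(1-5\eta)N,$$
a contradiction. The same argument applies to $-s_0$. Thus (B.7) holds for every safe $s$.

Use (B.5) with $x=\omega^{1/3}$, and (B.7) for the remaining indices, of which there are at most $A\omega^{-2/3}$. This gives $T=O(N^4\omega^{1/3})$, and the same bound holds for $\tilde T$.

Since $k$ is arbitrary, $T-\tilde T$ is negligible in both cases. ∎

### B.4. Consistency of $\hat q_*$

Work on the event that the true model is compatible. Then $\hat q_\theta\ge q_*(n^\theta)/p$.

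Suppose that $\hat q_\theta>q=(1+\delta)q_*(n^\theta)$, with $\delta>0$ fixed and small enough for $q$ to be admissible. Some compatible model then satisfies $\max_j\tilde D(pq\tilde a_j)\le\theta N$, and the proof of Lemma 4 applies to it. Case 2 is impossible for large $n$: any fixed $s$ is eventually safe, while $R\not\equiv0$.

In Case 1, choose $j$ with $a_j=a_*$, and put $s=q\min(a_j,\tilde a_j)\sim qa_*$. Lemma 1 shows that $\Lambda-\tilde\Lambda\to0$ uniformly on $[0,s]$. For fixed $t\in(0,\delta)$, (A.3) gives
$$\tilde D(s)\ge D\Big(\frac s{1+t}\Big)-o(1)\sim\Big(\frac{1+\delta}{1+t}\Big)^r\theta N,$$
which is a contradiction. Hence $\hat q_\theta\sim q_*(n^\theta)\sim\theta^{1/r}q_*(n)$ in probability, and Proposition 4 follows. ∎

## Appendix C. Lower bound

### C.1. Rare contamination cannot be detected

**Lemma 5.** *Let $a\in\ell^2$. Let $\xi$ have a density $g_0$ with finite variance and Fisher information $I_0$. Let $Z$ be independent of $\xi$, with density $g_Z$ and finite variance, and put $g_1=(1-\beta)g_0+\beta g_Z$. Consider the linear processes with filter $a$ driven by the centred versions of $g_0$ and $g_1$. The total variation distance between their records of length $n$ is at most*
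$$2n\beta+\sqrt{I_0\,n\beta\,\mathbb E(Z-\xi)^2/2}.$$

*Proof.* Take independent variables $\xi_j\sim g_0$ and $Z_j\sim g_Z$, and an independent Bernoulli$(\beta)$ subset $\mathcal S$ of $\mathbb Z$. Put
$$e_j=\mathbf 1_{j\in\mathcal S}(Z_j-\xi_j)-\beta\,\mathbb E(Z-\xi).$$
The variables $\xi_j-\mathbb E\xi+e_j$ are i.i.d. and follow the centred version of $g_1$.

Orthonormalize the $n$ sequences $(a_{t-j})_j$, $1\le t\le n$. This gives vectors $v_j\in\mathbb R^m$, $m\le n$, with $\sum_jv_jv_j^{\mathsf T}=\mathrm{Id}$. The two records are the same affine function of
$$W=\sum_jv_j(\xi_j-\mathbb E\xi)\qquad\text{and}\qquad W+E,\quad E=\sum_jv_je_j,$$
respectively. Since the $e_j$ are i.i.d. and centred,
$$\mathbb E|E|^2\le n\beta\,\mathbb E(Z-\xi)^2.$$

The matrix $Q=\sum_{j\in\mathcal S}v_jv_j^{\mathsf T}$ has expected trace at most $n\beta$. Hence $Q\le\mathrm{Id}/2$ outside an event of probability at most $2n\beta$. When $Q\le\mathrm{Id}/2$, the sequence
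$$z_j=\mathbf 1_{j\notin\mathcal S}\;v_j^{\mathsf T}(\mathrm{Id}-Q)^{-1}E$$
satisfies $\sum_jv_jz_j=E$ and $\|z\|_2^2=E^{\mathsf T}(\mathrm{Id}-Q)^{-1}E\le2|E|^2$.

Condition on $\mathcal S$ and on $(\xi_j,Z_j)_{j\in\mathcal S}$. Then $z$ is fixed, and $W+E$ is obtained from $W$ by shifting the remaining i.i.d. innovations by $z$. As in [13],
$$\int\big(\sqrt{g_0(x-z_j)}-\sqrt{g_0(x)}\big)^2dx\le I_0z_j^2/4.$$
Squared Hellinger distance is subadditive over products, and Hellinger distance bounds total variation. The conditional total variation distance is therefore at most $|E|\sqrt{I_0/2}$. Taking expectations concludes. ∎

### C.2. Proof of Proposition 2

A fixed unfavourable law is obtained by randomizing infinitely many perturbations, a standard device [14].

Choose $1<c_1<c^{1/(\rho-1)}<c_2$. For a rapidly increasing sequence $n_i$, let
$$J_i=[c_1x^\dagger(n_i),\,c_2x^\dagger(n_i)],\qquad\varphi_i(x)=(1-\mathrm{dist}(x,J_i))_+,$$
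where the $n_i$ are chosen so that the $\varphi_i$ have disjoint supports. For $\sigma\in\{0,1\}^{\mathbb N}$, let $g_\sigma$ be the density proportional to $g\,(1+\sum_i\sigma_i\varphi_i)$. It lies between $g/2$ and $2g$, and its Fisher information is at most $4(1+\int g'^2/g)$.

Fix $i$ and put $n=n_i$. Let $g_0$ and $g_1$ correspond to two sequences that differ only in that $\sigma_i=0$ and $\sigma_i=1$. All estimates below are uniform in the other coordinates. One has $g_1=(1-\beta)g_0+\beta g_Z$, with $g_Z\propto g\varphi_i$ and
$$\beta\le\mathrm{Prob}\big(\xi>c_1x^\dagger(n)-1\big)=n^{-c_1^\rho+o(1)},\qquad|Z|\le N.$$
By Lemma 5, the total variation distance between the two records tends to $0$.

Let $\Lambda_0$ and $\Lambda_1$ be the cumulant generating functions of the centred laws. Concavity of the logarithm and Jensen's inequality give
$$\Lambda_1(s)\ge(1-\beta)\Lambda_0(s)\qquad\text{for all }s.$$
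Since $\Lambda_0(s)\le Cs^2(1+|s|^r)$, it follows that
$$\beta\sum_j\Lambda_0(q_na_j)\le\beta N^{O(1)}\to0.$$

Now take $s=q_na_*\sim c\rho N/x^\dagger(n)$. By (A.2), the tilt of $g$ at $s$ concentrates on $J_i$. So does the tilt of $g_0$, because $g_0/g\in[1/2,2]$. On $J_i$, one has $g_1=2(1-\beta)g_0$, and the two means differ by $O(\beta N)$. Hence $\Lambda_1(s)-\Lambda_0(s)\ge\ln2-o(1)$. Summing over $j$,
$$K_1(q_n)-K_0(q_n)\ge\ln2-o(1)>\tfrac12 .$$

No estimate can be within $1/4$ of both values, so the two error probabilities add up to at least $1-o(1)$. If the $\sigma_i$ are independent fair coins, the mean error probability at $n_i$ is therefore at least $1/2-o(1)$. By the reverse Fatou lemma, its upper limit is at least $1/2$ for some fixed $\sigma$. ∎

## Appendix D. Log-normal series

For Gaussian innovations, $D(s)=s^2/2$, and $q_c(n)\sim\sqrt{2N/\langle f\rangle}$. This gives $q_G(n)\sim q_c(n^{\gamma_G})$.

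Every representation satisfies $|a_j|\le\langle|\mathcal Fa|\rangle=\langle\sqrt f\rangle$. By (A.5), the order $c\,q_G(n)$ with $c<1$ is eventually admissible throughout $\mathcal W$. Since $\mathcal W$ lies in one class $\mathcal M(A')$, Proposition 3 gives (a).

For (b), let $a$ be the given representation in $\mathcal M(A)$, and define $a^\circ$ by $\mathcal Fa^\circ=|\mathcal Fa|=\sqrt f$. This filter is real, and
$$a_0^\circ=\max_j|a_j^\circ|=\langle\sqrt f\rangle.$$
Taking moduli does not increase the left-hand side of (B.4), whose derivation holds for any $A\ge2$. Thus, for $k\ge1$,
$$\sum_{|j|\ge k}(a_j^\circ)^2\le\sum_j(a_j^\circ)^2\min(1,|j|/k)\le2Ak^{-1/(2A)}.$$
The zero-phase representation is therefore a regular model in $\mathcal M(4A)$, with $q_*(n)=q_G(n)$. Proposition 2 applied to it proves (b). ∎
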